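# How Small Can an Aligned Policy Be? Size Exponents for Inference-time Alignment with Smooth Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward model used for inference-time alignment has to be accurate only near good responses. Recent theory exploits this under the assumption that the optimal reward is as smooth as the reward itself. We ask how far the saving can go: how many bits, or network weights, are needed to store a policy with regret $\epsilon$? For an $s$-smooth reward of a $d_X$-dimensional prompt and a $d_Y$-dimensional response, the whole reward takes $\epsilon^{-(d_X+d_Y)/s}$ bits. A policy needs only one response per prompt, which suggests $\epsilon^{-d_X/s}$. We prove that this guess is correct if and only if $s\le2$. Smoothness between $2$ and $1+d_Y/d_X$ does not lower the exponent at all. For large $s$, the exponent is below that of the whole reward by only $\Theta(s^{-2})$. For scalar prompts we determine the exponent for every $s$ and $d_Y$. When $s>d_Y+1$ it equals
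$$\frac12-\frac{s-2}{2s}\binom{s-2}{d_Y}\Big/\sum_{i=0}^{d_Y}\binom{s-1}{i}.$$
All upper bounds are attained by the $\chi^2$-regularized policy of a sparse ReLU reward model.

## 1. Introduction

Inference-time alignment improves a pre-trained model by using a reward model to select among its responses. Huang et al. (2025) bounded the regret of this selection by the error of the reward model. Nishikawa & Suzuki (2026) then analyzed how to train that model when the true reward $r^\circ$ lies in a Besov space.

Their multi-step algorithm gains because a neural network can spend its weights on high-reward responses and ignore the rest. To construct such a network, they assume that the optimal reward $r^*(x)=\max_y r^\circ(x,y)$ has the same smoothness as $r^\circ$. This is their condition (A3). Their Theorem 25 shows that, under further conditions, concentration of the policy improves the approximation error. It does not say how much of the reward can be discarded in the end. This leads to the following question:

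> *If a reward model has only to support a near-optimal policy, how small can it be?*

One might expect the response dimension to disappear, since it is enough to know the reward along one graph over the prompts. We show that this graph can be forced to pass through a large part of the prompt–response space, even when $r^*$ is constant.

We make three contributions.

1. **Dependence on the response dimension.** In every dimension, the size exponent is $d_X/s$ for $s\le2$ and strictly larger for $s>2$. It equals $d_X/2$ throughout $2\le s\le1+d_Y/d_X$, and it is $(d_X+d_Y)/s-\Theta(s^{-2})$ as $s\to\infty$.
2. **The exact exponent for scalar prompts.** For $d_X=1$ we prove matching bounds for all $s$ and $d_Y$. The lower bound is a recursive construction that uses one response coordinate at each stage. The upper bound counts near-critical points according to the whole spectrum of their Hessians.
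3. **Attainability by neural networks.** The same bounds hold for the number of nonzero weights of a ReLU reward model used with $\chi^2$-regularization. The lower bounds in bits allow any architecture and unlimited inference-time computation.

### 1.1. Other Related Works

**Size of approximations.** An $s$-smooth function of $d$ variables takes about $\epsilon^{-d/s}$ bits (Kolmogorov & Tikhomirov, 1959), and ReLU networks attain this order (Yarotsky, 2017; Suzuki, 2019). Storing one response for each point of a prompt grid gives the exponent $d_X/\min\{s,2\}$. This is the mechanism behind the classical bounds for convex bodies and functions (Dudley, 1974; Bronshtein, 1976). Standard arguments therefore place our exponent between
$$\frac{d_X}s\qquad\text{and}\qquad\min\Big\{\frac{d_X+d_Y}s,\ \frac{d_X}{\min\{s,2\}}\Big\}.\tag{1}$$
We know of no earlier improvement of (1). Work on parametric optimization gives sufficient conditions for approximating solution maps by networks (Bae et al., 2023; Li & You, 2026). Work on black-box optimization counts queries rather than stored bits (Wang et al., 2018; Singh, 2021).

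**Critical values of smooth functions.** The Cantor-type function in our lower bound comes from Whitney (1935). Our upper bound uses the method of Yomdin (1983a), which replaces a smooth function by Taylor polynomials and applies semialgebraic geometry; see also Yomdin & Comte (2004). Yomdin (1983b) studied which functions are suprema of smooth families. What is new here is the recursion over response coordinates, the counting inequality that matches it, and the resulting exponents.

### 1.2. Notations

Let $d_X,d_Y\ge1$, $d=d_X+d_Y$, $\Omega_X=[0,1]^{d_X}$, $\Omega_Y=[0,1]^{d_Y}$ and $\Omega=\Omega_X\times\Omega_Y$. We write $\lambda$ for Lebesgue measure and $U(\cdot)$ for a unit ball. Cubes are closed and axis-parallel. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on the accuracy or on the reward. Binomial coefficients may have a real upper argument.

## 2. Problem Setting

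### 2.1. Inference-time Alignment

Prompts follow a distribution $P_X$ with bounded density. A policy $\pi$ is a Markov kernel from $\Omega_X$ to $\Omega_Y$. Its regret for a reward $r$ is
$$\mathcal R(\pi;r)=\mathbb E_{x\sim P_X}\mathbb E_{y\sim\pi(\cdot|x)}[r^*(x)-r(x,y)],\qquad r^*(x)=\max_y r(x,y).$$
The reference policy $\pi_{\rm ref}$ has a density bounded away from zero. For a reward model $\hat r$ and $\mu>0$, the $\chi^2$-regularized policy is
$$\pi_{\hat r,\mu}(\cdot|x)=\arg\max_{\pi}\Big\{\int\hat r(x,y)\pi(y)\,dy-\frac\mu2\Big(\int\frac{\pi(y)^2}{\pi_{\rm ref}(y|x)}\,dy-1\Big)\Big\}.$$

### 2.2. Reward Class and Policy Size

Fix $s>0$ and $q\in[1,\infty]$. We use the Besov ball of Nishikawa & Suzuki with $p=\infty$, together with their condition (A3):
$$\mathcal F^s=\{r\in U(B^s_{\infty,q}(\Omega)):\ r^*\in U(B^s_{\infty,q}(\Omega_X))\}.$$
The second condition holds, for example, when every prompt has a response that earns full marks. We impose no condition on the shape of the near-optimal sets, and optimal responses need not be unique.

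**Definition 1** (Policy Size). Let
$$\mathcal B(\epsilon)=\log_2\min\Big\{|\Pi|:\ \sup_{r\in\mathcal F^s}\min_{\pi\in\Pi}\mathcal R(\pi;r)\le\epsilon\Big\},$$
where $\Pi$ ranges over finite sets of policies. Let $\underline e$ and $\overline e$ be the lower and upper limits of $\log\mathcal B(\epsilon)/\log(1/\epsilon)$ as $\epsilon\to0$. We write $e$ when they agree.

A method that keeps $b$ bits about the reward after training can produce at most $2^b$ policies. Thus $\mathcal B(\epsilon)$ bounds the storage of every alignment method, including one that keeps a reward model from each of many rounds.

## 3. Dependence on the Response Dimension

We begin with an upper bound.

**Theorem 2.** *If $s\le2$, then $\overline e\le d_X/s$. If $s>2$, then*
$$\overline e\le\min\Big\{\frac{d_X}2,\ \frac ds-\frac{2d_Y}{s\,(2+(s-2)d_X)}\Big\}.$$

To state the lower bound, let $s>2$. Put $a_s(t)=1$ for $0\le t<1$, and define
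$$a_s(t)=\frac{(s-1-t)_+\;a_s(t-1)}{t+(s-1)\,a_s(t-1)}\quad(t\ge1),\qquad E_s(t)=\frac12-\frac{s-2}{2s}\,a_s(t).\tag{2}$$

**Theorem 3.** *For all $s>0$ we have $\underline e\ge d_X/s$. If $s>2$, then*
$$\underline e\ge\begin{cases}\dfrac ds-\dfrac{2d_Y}{s^2}&(d_Y\le d_X),\\[2mm] d_X\,E_s(d_Y/d_X)&(d_Y\ge d_X).\end{cases}$$
*These bounds hold already for rewards with $r^*\equiv0$.*

The proofs are in Appendix B. For $t\ge1$, the recursion (2) gives $a_s(t)<1$, with $a_s(t)=0$ when $t\ge s-1$. It also gives $a_s(t)=1-2t/s+O(s^{-2})$ as $s\to\infty$. We obtain the following.

**Corollary 4.** *For all $d_X,d_Y\ge1$:*

1. *$e=d_X/s$ if $s\le2$, and $\underline e>d_X/s$ if $s>2$.*
2. *$e=d_X/2$ if $2\le s\le1+d_Y/d_X$.*
3. *Both $\underline e$ and $\overline e$ are $d/s-\Theta(s^{-2})$ as $s\to\infty$.*

The second item concerns long responses. If responses have ten times the dimension of prompts, then a reward with eleven derivatives has the same exponent as a reward with two. In that range, a table of stored responses has the optimal exponent.

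**Remark.** The corresponding class with $p<\infty$ contains $\mathcal F^s$. By the Besov embedding, it lies in a multiple of $\mathcal F^{s'}$ whenever $0<s'<s-d/p$. Hence Theorem 3 holds for every $p$, the exponents are $d/s+O(s^{-2})$, and item 2 holds whenever $s-d/p\ge2$.

**Proof sketch** Let $h=\epsilon^{1/s}$. A smooth reward can be changed by about $\epsilon$ independently on each cube of side $h$. The size is therefore governed by the number of cubes needed to offer a good response to every prompt.

For $d_X=d_Y=1$, consider the reward $-\ell^s\sin^2\pi(x/\ell-y)$ with $\ell=h^{1-2/s}$. Its optimal response sweeps $\Omega_Y$ about $1/\ell$ times. Each cube is useful for a set of prompts of length $O(\ell h)$, which gives the exponent $2/s-2/s^2$.

With more response coordinates, we replace $y$ in this formula by a Whitney-type function. That function is affine, with a tiny slope, on each of many small response cubes. Inside each such cube, the coordinate read by the affine function acts as a new prompt, and we repeat the construction with the remaining coordinates.

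## 4. Exact Exponent for Scalar Prompts

For scalar prompts, the recursive construction is optimal at every depth.

**Theorem 5.** *Let $d_X=1$. Then $\mathcal B(\epsilon)=\epsilon^{-e+o(1)}$, where*
$$e=\begin{cases}1/s&(s\le2),\\[1mm] 1/2&(2\le s\le d_Y+1),\\[1mm] \dfrac12-\dfrac{s-2}{2s}\cdot\dfrac{\binom{s-2}{d_Y}}{\sum_{i=0}^{d_Y}\binom{s-1}{i}}&(s>d_Y+1).\end{cases}$$

The proof is in Appendix C. In the third range, $e$ lies strictly between the two bounds in (1). In particular, the plateau at $1/2$ ends exactly at $s=d_Y+1$. Some values of $e$ follow.

| | $d_Y=1$ | $d_Y=2$ | $d_Y=3$ | $d_Y=4$ |
|---|---|---|---|---|
| $s=3$ | 4/9 | 1/2 | 1/2 | 1/2 |
| $s=4$ | 3/8 | 13/28 | 1/2 | 1/2 |
| $s=5$ | 8/25 | 23/55 | 12/25 | 1/2 |
| $s=6$ | 5/18 | 3/8 | 35/78 | 91/186 |

**Proof sketch** We scan the prompts from left to right and change the response cube only when necessary. Each early change produces a point where the gap $r^*-r$ has a small gradient and a Hessian that is large in the prompt direction. We group these points by the eigenvalues of their Hessians. At each scale, we bound the number of cubes that meet a group and the number of its points in one cube. Evaluating the product between consecutive eigenvalue scales gives a triangular system of linear inequalities. Its solution is the binomial formula.

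## 5. Attainability by Neural Networks

Let $\Phi(L,W,S,B)$ be the class of ReLU networks on $\Omega$ with depth $L$, width at most $W$, and at most $S$ nonzero parameters, each bounded by $B$. Fix a sufficiently large constant $C_0$, and set $L=\lceil C_0\log(1/\epsilon)\rceil$ and $B=\mu^{-1}=\epsilon^{-C_0}$. Let $\mathcal S(\epsilon)$ be the least $S$ such that every $r\in\mathcal F^s$ has some $\hat r\in\Phi(L,S,S,B)$ with $\mathcal R(\pi_{\hat r,\mu};r)\le\epsilon$.

**Theorem 6.** *Theorems 2, 3 and 5 remain true with $\mathcal S$ in place of $\mathcal B$. The networks in the upper bounds have regret at most $\epsilon$ at every prompt.*

The proof is in Appendix D. The network is accurate on the selected cubes and exceeds the true reward by at most $O(\epsilon)$ anywhere. The regions it discards therefore cannot cause reward hacking.

## 6. Conclusion

We studied how much of a smooth reward must be stored to support an aligned policy. Up to two derivatives, only the prompt dimension matters. Beyond two, the response dimension enters, and for very smooth rewards it enters almost in full. For scalar prompts we found the exact exponent and showed that ReLU reward models attain it.

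**Limitation and future work.** Our bounds do not match when $d_X\ge2$ and $s>\max\{2,1+d_Y/d_X\}$. There, the prompts served by one cube can form a thin tube, and the left-to-right scan has no direct analogue. The exact exponents for $p<\infty$, and without (A3), are also open in general. Finally, our results concern the size of the trained model and give no upper bound on the number of labels needed to find it.

# A. Preliminaries

Throughout the appendices, $m=d_X$, $k=d_Y$ and $h=\epsilon^{1/s}$.

For non-integers $s'<s<s''$ we have $C^{s''}\hookrightarrow B^s_{\infty,q}\hookrightarrow C^{s'}$, and all the claimed bounds are continuous in $s$. We may therefore assume that $s$ is not an integer and work with Hölder norms. For upper bounds, the gap $g=r^*-r$ satisfies
$$g\ge0,\qquad\|g\|_{C^s(\Omega)}\lesssim1,\qquad\min_y g(x,y)=0\ \text{ for all }x.\tag{3}$$
For lower bounds, we construct functions $g$ satisfying (3) and take $r=-cg$ with a small constant $c>0$.

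## A.1. From Cubes to Policies

A family of cubes *serves* a prompt $x$ if one of the cubes contains a point $(x,y)\in\Omega$ with $g(x,y)\le C\epsilon$, where $C$ is a fixed constant.

**Lemma 7.** *Suppose that, for each $r\in\mathcal F^s$, some $N\lesssim h^{-d}$ cubes of side $h$ serve all prompts. Then there is a set of $\exp(O(N\log(1/\epsilon)))$ networks with the following properties. Each has depth $O(\log(1/\epsilon))$ and $O(N\log(1/\epsilon))$ parameters of size $\epsilon^{-O(1)}$. For each $r$, one of them gives a policy $\pi_{\hat r,\mu}$ with regret $O(\epsilon)$ at every prompt, whenever $\mu\le\epsilon^{1+k/\min\{s,1\}}$.*

*Proof.* Let $\{\varphi_j\}$ be the partition of unity by tensor-product hat functions on the grid of mesh $1/\lceil1/h\rceil$. Let $J$ index the hats whose supports meet the $h$-neighborhood of the cubes, so that $|J|\lesssim N$. Let $P_j$ be the Taylor polynomial of $r$ of degree $\lfloor s\rfloor$ at node $j$, with coefficients rounded to multiples of $\epsilon$. Put
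$$\tilde r=-1+\sum_{j\in J}\varphi_j\,(1+P_j).$$
There are $\exp(O(N\log(1/\epsilon)))$ such functions. Since $1+r\ge0$, we have $\tilde r\le r+O(\epsilon)$ on $\Omega$. On the neighborhood, $|\tilde r-r|\lesssim\epsilon$.

A product of two bounded numbers can be approximated within $\delta$ by a ReLU network of depth and size $O(\log(1/\delta))$ (Yarotsky, 2017, Proposition 3). Approximating each summand within $\epsilon/|J|$ gives a network $\hat r$ of the stated size with $\|\hat r-\tilde r\|_\infty\le\epsilon$.

Fix $x$ and a response $y$ that serves it. All responses within $\epsilon^{1/\min\{s,1\}}\le h$ of $y$ have $\hat r\ge r^*(x)-O(\epsilon)$. The uniform distribution on them has $\chi^2$-divergence $O(\epsilon^{-k/\min\{s,1\}})$. Comparing $\pi_{\hat r,\mu}$ with this distribution gives $\mathbb E_{\pi_{\hat r,\mu}}\hat r\ge r^*(x)-O(\epsilon)$. The claim follows from $r\ge\hat r-O(\epsilon)$. ∎

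## A.2. Semialgebraic Estimates

Sets or maps have *bounded complexity* if they are defined by a fixed first-order formula over the ordered field $\mathbb R$, with arbitrary real parameters. We use three standard facts (van den Dries, 1998, Chapters 3, 6 and 7):

- Such sets have $O(1)$ connected components.
- A coordinate projection of such a set has a section of bounded complexity.
- Such a map on $A\subset\mathbb R^l$ is $C^1$ on an open set $O\subset A$ of bounded complexity with $\lambda(A\setminus O)=0$.

Write $\mathrm{pr}_I$ for the projection onto the coordinates in $I$. Part (b) below is the sweeping argument of Davenport (1951).

**Lemma 8.** *Let $Z\subset[0,1]^d$ have bounded complexity.*

*(a) Let $\Lambda$ be a polynomial map of bounded degree with $|\Lambda|\lesssim1$ on $Z$, and let $I\neq\emptyset$. Suppose that $\|\nabla\Lambda(w)T\|\ge A$ for every $w\in Z$ and every linear right inverse $T$ of $\mathrm{pr}_I$. Then $\lambda(\mathrm{pr}_IZ)\lesssim1/A$.*

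*(b) The number of cubes of the $\rho$-grid that meet $Z$ is $\lesssim1+\sum_{I\ne\emptyset}\rho^{-|I|}\lambda(\mathrm{pr}_IZ)$.*

*Proof.* (a) Take a section $\varsigma:\mathrm{pr}_IZ\to Z$, which is $C^1$ on an open set $O$ of full measure, and put $f=\Lambda\circ\varsigma$. On any axis-parallel line, $O$ splits into $O(1)$ intervals on which each component of $f$ is monotone. Since $f$ is bounded, Fubini's theorem gives $\int_O\|\nabla f\|\lesssim1$. Also $\|\nabla f\|\ge A$ on $O$, because $\nabla\varsigma$ is a right inverse of $\mathrm{pr}_I$.

(b) A line meets a set $Z'$ of bounded complexity in $O(1)$ intervals. Thickening $Z'$ by $\rho$ in coordinate $i$ therefore adds volume at most $O(\rho)$ times the volume of its projection along that coordinate. Applying this to one coordinate at a time gives
$$\lambda(Z+[-\rho,\rho]^d)\lesssim\rho^d+\sum_{I\ne\emptyset}\rho^{d-|I|}\lambda(\mathrm{pr}_IZ).$$
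The grid cubes meeting $Z$ lie in this thickened set. ∎

# B. Proofs for Section 3

## B.1. Proof of Theorem 2

By Lemma 7, it suffices to count cubes. If $s>1$ and $g(x_0,y_0)=0$ at an interior prompt $x_0$, then $\nabla_xg(x_0,y_0)=0$. For every $s<2$ we thus have $g(x,y_0)\lesssim|x-x_0|^s$, and $O(h^{-m})$ cubes suffice.

Let $s>2$. Fix $\eta>0$ and $\ell\in[h,1]$, and put $\Delta=(\epsilon/\ell^{s-2})^{1/2}\le h$. Let $1/\rho$ be a large integer and $M$ a large constant, both chosen below. Consider the nested grids of mesh $\rho^l$. Call a grid cube $K$ of side $R\in[h,\ell]$ *flat* if $\sup_Kg\le MR^s$. Let $P$ be the Taylor polynomial of $g$ at the center of $K$.

If $K$ is flat, then $\sup_K|P|\lesssim MR^s$. Equivalence of norms on polynomials gives $\|\nabla^2g\|\lesssim M\ell^{s-2}$ on $3K\cap\Omega$. A zero $(x_0,y_0)\in K$ with interior $x_0$ therefore satisfies $g(x,y_0)\lesssim M\epsilon$ for $\|x-x_0\|_\infty\le\Delta$. Hence $O(\Delta^{-m})$ cubes of side $h$ serve all interior prompts that have a zero in a flat cube.

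If $K$ is not flat, then $\sup_K|P|\ge MR^s/2$. The zeros of $g$ in $K$ lie in $Z=\{w\in K:|P(w)|\le CR^s\}$. The Remez inequality (Brudnyi & Ganzburg, 1973) states that
$$\lambda\{w\in K:|P(w)|\le\delta\sup\nolimits_K|P|\}\lesssim\delta^{1/\lfloor s\rfloor}\lambda(K).$$
Choose $M=M(\rho)$ so that $\lambda(Z)\le\rho\lambda(K)$. By Lemma 8(b), $Z$ meets at most $C_1\rho^{-(d-1)}$ children of $K$, where $C_1$ is independent of $\rho$. Choose $\rho$ with $C_1\le\rho^{-\eta}$. Iterating from scale $\ell$ to scale $h$, we cover the zeros that lie in no flat cube by $O(h^{-\eta}\ell^{-d}(\ell/h)^{d-1})$ cubes of side $h$.

The set of served prompts is closed, so boundary prompts are served as well. In total,
$$N\lesssim h^{-m}(\ell/h)^{m(s-2)/2}+h^{-d-\eta}(h/\ell).$$
Put $\gamma=2k/(2+m(s-2))$. If $\gamma\le1$, the choice $\ell=h^{1-\gamma}$ gives $N\lesssim h^{-d+\gamma-\eta}$.

Since $\nabla^2g$ is bounded, one response for each prompt cell of side $\sqrt\epsilon$ always gives $N\lesssim\epsilon^{-m/2}$. This also covers $\gamma>1$, where $m/2\le(d-\gamma)/s$. Letting $\eta\to0$ completes the proof. ∎

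## B.2. From Small Served Sets to Many Bits

Let $g:\mathbb R^{m+k}\to[0,\infty)$. For a cube $K$ of side $h$, define
$$X_g(K)=\{x:\ g(x,y)\le h^s\text{ for some }y\text{ with }(x,y)\in K\}.$$
We call $g$ *admissible* if $\|g\|_{C^s}\lesssim1$ and every $x\in[0,1]^m$ has some $y\in[0,1]^k$ with $g(x,y)=0$.

**Lemma 9.** *Suppose that $g$ is admissible and $\lambda(X_g(K))\le V$ for every cube $K$ of side $h$. Then $\mathcal B(ch^s)\gtrsim1/V$ for a constant $c>0$.*

*Proof.* We place two copies of $g$ in the response space and penalize at most one of them at each point.

Choose disjoint cubes $Y_+,Y_-$ in the interior of $\Omega_Y$. On each, let $z=z(y)$ be the affine coordinate that maps it onto $[-1,2]^k$. Fix three smooth functions with values in $[0,1]$:

- $\chi$ equals $1$ on $[0,1]^k$ and has compact support in $(-1,2)^k$;
- $\beta$ vanishes on $(-\infty,0]$ and has $\beta(1)=1$;
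- $\varphi$ is supported in $(-1,1)^d$, and its integer translates sum to $1$.

For independent uniform signs $\xi_j$, put $\zeta(w)=\sum_{j\in\mathbb Z^d}\xi_j\varphi(w/h-j)$. Define
$$g_\xi(x,y)=1-\chi(z)+\chi(z)\big[g(x,z)+h^s\beta(\pm\zeta(x,z))\big]\qquad(y\in Y_\pm),$$
and $g_\xi=1$ elsewhere. At least one of $\beta(\zeta)$ and $\beta(-\zeta)$ vanishes at each point. Hence $g_\xi$ satisfies (3).

Call $(x,y)$ *live* if $y\in Y_\pm$ and $g(x,z)\le h^s$. Put $F_\xi=\beta(\pm\zeta(x,z))$ at live points and $F_\xi=1$ elsewhere. Then $g_\xi\ge h^sF_\xi$. At most $2^d$ signs affect a given point, so $\mathbb E_\xi F_\xi\ge c_0:=2^{-2^d}$ pointwise.

Fix a policy and let $A(\xi)=\mathbb E_{x,y}F_\xi$. Let $p_j$ be the probability that $(x,y)$ is live and $(x,z)\in h(j+(-1,1)^d)$. Flipping $\xi_j$ changes $A$ by at most $p_j$. We have $p_j\lesssim V$ and $\sum_jp_j\le2^d$, so $\sum_jp_j^2\lesssim V$. McDiarmid's inequality gives
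$$\mathbb P_\xi(A\le c_0/2)\le\exp(-c'/V).$$
Thus one policy has regret at most $ch^s$ for at most this fraction of the rewards. A union bound finishes the proof. ∎

## B.3. The Recursive Construction

The first ingredient is a $C^s$ valley along a graph that is only $C^{s-1}$.

**Lemma 10.** *Let $s>2$ and $\|\theta\|_{C^{s-1}(\mathbb R^k)}\lesssim1$. There is a function $\Psi$ on $\mathbb R^{1+k}$ with $\|\Psi\|_{C^s}\lesssim1$ and $\Psi(v,z)\asymp\operatorname{dist}(v-\theta(z),\mathbb Z)^2$.*

*Proof.* Write $f=O_l(A)$ if $|\nabla^if|\lesssim A2^{li}$ for $0\le i\le\lfloor s\rfloor+1$. Let $\theta_l$ be the convolution of $\theta$, at scale $2^{-l}$, with a smooth compactly supported kernel that reproduces polynomials of degree $\lfloor s\rfloor$. Taylor's formula gives
$$\|\theta-\theta_l\|_\infty\lesssim2^{-l(s-1)},\qquad\theta_l-\theta_{l-1}=O_l(2^{-l(s-1)}),\qquad\nabla\theta_l=O_l(1).$$
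Put $\sigma=\sin\pi(v-\theta(z))$ and $\sigma_l=\sin\pi(v-\theta_l(z))$. Take a smooth cutoff $0\le\chi\le1$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. For a large constant $l_0$, define
$$\Psi=\sigma_{l_0}^2+\sum_{l>l_0}\chi(2^l\sigma_l)\,(\sigma_l^2-\sigma_{l-1}^2).$$
On the support of the $l$-th term, $\sigma_l=O_l(2^{-l})$ and $\sigma_l-\sigma_{l-1}=O_l(2^{-l(s-1)})$. That term is therefore $O_l(2^{-ls})$. Since $s$ is not an integer, the sum has bounded $C^s$ norm.

By telescoping,
$$\sigma^2-\Psi=\sum_{l>l_0}(1-\chi(2^l\sigma_l))(\sigma_l^2-\sigma_{l-1}^2).$$
A nonzero term has $|\sigma_l|>2^{-l}$. Since $s>2$ and $l_0$ is large, it then has $|\sigma|\ge2^{-l-1}$ and $|\sigma_l|+|\sigma_{l-1}|\lesssim|\sigma|$. Its absolute value is $\lesssim2^{-l(s-1)}|\sigma|\lesssim2^{-l(s-2)}\sigma^2$. Hence $|\sigma^2-\Psi|\le\sigma^2/2$ for large $l_0$. ∎

For $s>2$ and $k\ge0$, say that $(m,k)$ *achieves* $a>0$ if the following holds. For every $h\in(0,1)$ there is an admissible $g$ such that, for each cube $K$ of side $h$, the set $X_g(K)$ is covered by $O(1)$ cubes of side
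$$\Delta=h^{(s-(s-2)a)/2}.$$
The zero function shows that every pair achieves $1$. It suffices to verify the definition along a geometric sequence of values of $h$.

**Lemma 11.** *Let $k\ge m$, and suppose that $(m,k-m)$ achieves $a'$. For every $0<t<\min\{k/m,s-1\}$, the pair $(m,k)$ achieves*
$$a=\frac{(s-1-t)\,a'}{t+(s-1)\,a'}.$$

*Proof.* **Choosing the scales.** Let $\tau=2^{-k/t}<2^{-m}$. For an integer $J\ge1$, put
$$H=\tau^J,\qquad\ell=H^{1-t/(s-1)},\qquad h'=H^{t/((s-1)a')},\qquad h=Hh'.$$
Let $f$ be the function given by the hypothesis at scale $h'$, and let $\Delta'=(h')^{(s-(s-2)a')/2}$. Substitution gives
$$\ell=h^a,\qquad\ell^{s-1}H^{t-s+1}=1,\qquad\ell H^t\Delta'=(h^s/\ell^{s-2})^{1/2}=\Delta.\tag{4}$$
Note that $\Delta\le h<H<\ell<1$.

**A Whitney-type function.** Choose $2^{mk}$ disjoint cubes of side $\tau$ in $[0,1]^k$, and label them by $\{0,\dots,2^k-1\}^m$. Repeat this pattern inside each cube. A cube $Y=y_Y+\tau^l[0,1]^k$ of level $l$ has a label $b_Y$ and a local coordinate $z_Y=(y-y_Y)/\tau^l$. Let $z_Y'$ be the first $m$ entries of $z_Y$.

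Put $Y^\delta=\{y:z_Y\in[-\delta,1+\delta]^k\}$. These enlarged cubes are nested across levels. For a small constant $\delta$, the cubes $Y^{2\delta}$ of any one level are disjoint. Take a smooth $\psi$ that equals $1$ on $[-\delta,1+\delta]^k$ and is supported in $[-2\delta,1+2\delta]^k$. Define $\theta:\mathbb R^k\to\mathbb R^m$ by
$$\theta(y)=\sum_{l=1}^J2^{-kl}\sum_{Y\text{ of level }l}b_Y\,\psi(z_Y)+2^{-kJ}\sum_{Y\text{ of level }J}z_Y'\,\psi(z_Y).$$
Since $2^{-kJ}=H^t$, every cube $Y$ of level $J$ satisfies
$$\theta=H^t(i_Y+z_Y')\quad\text{on }Y^\delta,\tag{5}$$
where $i_Y$ runs through $\{0,\dots,2^{kJ}-1\}^m$. By (4) and $t<s-1$,
$$\|\theta(\ell\,\cdot)\|_{C^{s-1}}\lesssim\sum_{l=1}^J\tau^{tl}\big(1+(\ell/\tau^l)^{s-1}\big)\lesssim1.$$

**The new function.** Apply Lemma 10 to each component of $\theta(\ell\,\cdot)$, obtaining $\Psi_1,\dots,\Psi_m$. Put $g_0(x,y)=\ell^s\sum_i\Psi_i(x_i/\ell,y/\ell)$. Then $\|g_0\|_{C^s}\lesssim1$ and
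$$g_0(x,y)\asymp\ell^{s-2}\operatorname{dist}(x-\ell\theta(y),\ell\mathbb Z^m)^2.\tag{6}$$
Take a smooth $0\le\chi\le1$ that equals $1$ on $[0,1]^k$ and is supported in $[-\delta,1+\delta]^k$. Define
$$g(x,y)=g_0(x,y)+H^s\Big[1+\sum_{Y\text{ of level }J}\chi(z_Y)\,(f(z_Y)-1)\Big].$$
Here $z_Y'$ is the prompt variable of $f$. Both summands are nonnegative and have bounded $C^s$ norm.

Given $x$, choose $Y$ and $z'\in[0,1]^m$ with $x/\ell\equiv H^t(i_Y+z')$ modulo $\mathbb Z^m$. Then choose $z''\in[0,1]^{k-m}$ with $f(z',z'')=0$. The response with $z_Y=(z',z'')$ is a zero of $g(x,\cdot)$. Thus $g$ is admissible.

**The served sets.** Let $K$ have side $h$, and let $(x,y)\in K$ satisfy $g(x,y)\le h^s$. The bracket is at most $(h')^s<1$. Hence $y\in Y^\delta$ for some $Y$ of level $J$, and $f(z_Y)\le(h')^s$.

Only $O(1)$ cubes $Y$ can occur for this $K$. For each of them, $z_Y$ ranges in a cube of side $h'$, so $z_Y'$ lies in $O(1)$ cubes of side $\Delta'$. By (4), (5) and (6),
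$$\operatorname{dist}\big(x-\ell H^t(i_Y+z_Y'),\ \ell\mathbb Z^m\big)\lesssim\Delta.$$
Only $O(1)$ lattice points can occur, since $h\le\ell$. As $\ell H^t\Delta'=\Delta$, the prompt $x$ lies in $O(1)$ cubes of side $\Delta$. ∎

## B.4. Proof of Theorem 3

Lemma 9 with $g=0$ and $V=h^m$ gives $\underline e\ge m/s$. Now let $s>2$.

Suppose that $1\le k/m<s-1$. Apply Lemma 11 repeatedly, starting from a response dimension below $m$ and taking $t$ close to its upper limit at each step. This shows that $(m,k)$ achieves values arbitrarily close to $a_s(k/m)$. Lemma 9 with $V\asymp\Delta^m$ gives $\underline e\ge mE_s(k/m)$.

If $k/m\ge s-1$, apply this bound to the smoother class with index $s''>1+k/m$. As $s''\downarrow1+k/m$, we have $a_{s''}(k/m)\to0$. Hence $\underline e\ge m/2$.

If $k\le m$, take $g(x,y)=\sum_{i\le k}f(x_i,y_i)$, where $f$ is the function constructed for $(1,1)$. Each summand is nonnegative, so we may take $V\asymp h^{m-k}\Delta^k$. Since $E_s(1)=2/s-2/s^2$, we obtain
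$$\underline e\ge\frac{m-k}s+kE_s(1)=\frac ds-\frac{2k}{s^2}.\qquad∎$$

# C. Proofs for Section 4

Let $m=1$. By Corollary 4, only the case $s>k+1$ remains. For integers $1\le j\le k$, the recursion (2) reads
$$\frac1{a_s(j)}=\frac{s-1+j/a_s(j-1)}{s-1-j}.$$
Induction shows that $a_s(j)$ decreases in $j$, so $E_s(j)$ increases. Multiplying by $\binom{s-2}j$ gives
$$\frac{\binom{s-2}j}{a_s(j)}=\binom{s-1}j+\frac{\binom{s-2}{j-1}}{a_s(j-1)}=\sum_{i=0}^j\binom{s-1}i.\tag{7}$$
The exponent in Theorem 5 is therefore $E_s(k)$, and Theorem 3 supplies the lower bound.

By Lemma 7, it remains to serve all prompts with $h^{-sE_s(k)-o(1)}$ cubes. We scale $g$ so that $\|\nabla^2g\|\le1/2$, and take $h$ small. Let $\mathbf e$ be the unit vector in the prompt direction.

## C.1. Scanning the Prompts

Start at $x_0=0$. Given $x_j<1$, choose $y_j$ with $g(x_j,y_j)=0$, and put
$$\phi_j(x)=\min_{y\in\Omega_Y}\{g(x,y)+h^{s-2}|y-y_j|^2\}.$$
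Let $x_{j+1}$ be the first point of $(x_j,\min\{x_j+h,1\}]$ at which $\phi_j=\epsilon$. If there is such a point, call the step *short*. Otherwise let $x_{j+1}=\min\{x_j+h,1\}$.

Every $x\in[x_j,x_{j+1}]$ has a response within $h$ of $y_j$ whose gap is at most $\epsilon$. Each step is thus served by $O(1)$ cubes.

At most $1/h+1$ steps are not short. A short step has length $\Delta_j\gtrsim\epsilon$, since $g$ is Lipschitz. In each dyadic range of lengths, at most two short steps have $x_j<\Delta_j$. We set these $O(\log(1/h))$ steps aside.

**Lemma 12.** *Every remaining short step has a witness $w=(x,y)$, with $|x-x_j|<\Delta_j$ and $y$ in the relative interior of a face $Y$ of $\Omega_Y$, such that the restriction of $g$ to $[0,1]\times Y$ satisfies*
$$|\partial_xg(w)|\le\frac\epsilon{\Delta_j},\qquad|\nabla_yg(w)|\le2h^{s-1},$$
$$Q:=\nabla^2g(w)+3h^{s-2}I\ \succeq\ \frac\epsilon{2\Delta_j^2}\mathbf e\mathbf e^\top+h^{s-2}I.$$
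*The face may be $\Omega_Y$ itself or a vertex.*

*Proof.* Let $\psi(x)=\epsilon(x-x_j+\Delta_j)^2/(4\Delta_j^2)$. Minimize
$$g(x,y)+h^{s-2}|y-y_j|^2-\psi(x)$$
over $[x_j-\Delta_j,x_j+\Delta_j]\times\Omega_Y$. This function is nonnegative at the left endpoint, where $\psi=0$. It is nonnegative at the right endpoint, where $\psi=\phi_j=\epsilon$. It equals $-\epsilon/4$ at $(x_j,y_j)$.

A minimizer is therefore interior in $x$. It satisfies $h^{s-2}|y-y_j|^2\le\epsilon$, that is, $|y-y_j|\le h$. The first- and second-order optimality conditions on its face give the claims. ∎

We sort the witnesses into $\operatorname{polylog}(1/h)$ groups. A group fixes the face $Y$ and a dyadic number $\Delta$ with $\Delta_j\in[\Delta,2\Delta)$. It also fixes numbers $G_i\in\{h,2h,4h,\dots\}$ such that the eigenvalues of $Q$, in decreasing order, lie in $[G_i^{s-2},(2G_i)^{s-2})$.

Fix a group of $n$ witnesses, counted with multiplicity. Since $E_s$ increases on the integers, we may rename $\dim Y\ge0$ as $k$ and work on $[0,1]^{1+k}$. Then
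$$1\ge G_0\ge G_1\ge\dots\ge G_k\ge h.$$
The steps have disjoint interiors and length at least $\Delta$. Hence any interval of length $\Delta$ contains the prompts of $O(1)$ witnesses of the group. Also $G_0^{s-2}\gtrsim\epsilon/\Delta^2$, so
$$n\le1/\Delta\lesssim G_0^{(s-2)/2}h^{-s/2}.\tag{8}$$

## C.2. Counting Witnesses

Define $\omega(R)=\max_i\min\{G_i/R,\,R/G_i\}^{(s-2)/2}$. This quantity is small when $R$ is far from every eigenvalue scale.

**Lemma 13.** *Let $K\subset[0,1]^{1+k}$ be a cube of side $R\in[h,1]$.*

*(a) The cube $K$ contains $O\big(1+(R/h)^{s/2}\omega(R)\big)$ witnesses of the group.*

*(b) For each integer $1/\rho\ge2$ there is $M=M(\rho)$ with the following property. If $R\ge Mh$ and $j$ of the numbers $G_i$ are at least $MR$, then the witnesses in $K$ lie in $C_2\rho^{-(k+1-j)}$ of its grid subcubes of side $\rho R$. The constant $C_2$ is independent of $\rho$.*

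*Proof.* **A semialgebraic set.** Let $P$ be the Taylor polynomial of $g$ at the center $w_K$ of $K$. Define
$$\Lambda(w)=\Big(\frac{w-w_K}R,\ \frac{\partial_xP(w)}{R^{s-1}+\epsilon/\Delta},\ \frac{\nabla_yP(w)}{R^{s-1}}\Big).$$
Let $Z$ be the set of $w\in K$ such that $|\Lambda(w)|\le C$ and there is a symmetric matrix $Q$, with eigenvalues in the ranges fixed by the group, satisfying
$$\|\nabla^2P(w)-Q\|\le CR^{s-2},\qquad Q\succeq\frac\epsilon{8\Delta^2}\mathbf e\mathbf e^\top.$$
This set has bounded complexity. For large $C$ it contains the witnesses in $K$, by Lemma 12 and the bounds $|\nabla^i(g-P)|\lesssim R^{s-i}$ for $i\le2$.

**A linear estimate.** Fix $w\in Z$, a corresponding $Q$, and a vector $v$. Put $z=|\nabla\Lambda(w)v|$. The definition of $\Lambda$ gives $|v|\le Rz$ and
$$Qv=\alpha+\beta\mathbf e,\qquad|\alpha|\lesssim R^{s-1}z,\qquad|\beta|\le(\epsilon/\Delta)z.$$
Write $v=v'+v''$ with $v'=Q^{-1}\alpha$ and $v''=\beta Q^{-1}\mathbf e$. Since $\mathbf e^\top Q^{-1}\mathbf e\le8\Delta^2/\epsilon$ and $Q\succeq h^{s-2}I$,
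$$(v'')^\top Qv''\lesssim\epsilon z^2,\qquad|v''|\lesssim hz.\tag{9}$$
It follows that $|v'|\lesssim Rz$. Together with $|Qv'|\lesssim R^{s-1}z$, this bounds the coordinates of $v'$ in an orthonormal eigenbasis of $Q$:
$$|v_i'|\lesssim Rz\min\{1,(R/G_i)^{s-2}\}.\tag{10}$$

**Part (a).** By (9) and (10),
$$\frac\epsilon{8\Delta^2}(\mathbf e^\top v)^2\le v^\top Qv\lesssim z^2\big(\epsilon+R^s\omega(R)^2\big).$$
Thus $|\mathbf e^\top v|\lesssim z\Delta\,(1+(R/h)^{s/2}\omega(R))$. Apply Lemma 8(a), after rescaling $K$, with $I$ the prompt coordinate. It shows that the prompt projection of $Z$ has length $\lesssim\Delta\,(1+(R/h)^{s/2}\omega(R))$. This projection has $O(1)$ components. Each interval of length $\Delta$ holds $O(1)$ witnesses, which proves (a).

**Part (b).** Let $|I|>k+1-j$, and let $T$ be a right inverse of $\mathrm{pr}_I$. By counting dimensions, there is a unit vector $u$ such that $Tu$ lies in the span of the top $j$ eigenvectors of $Q$. We have $|Tu|\ge1$.

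Apply (9) and (10) to $v=R\,Tu$ and project onto that span. This gives
$$R\le|v|\lesssim Rz\,(M^{-(s-2)}+M^{-1}).$$
By Lemma 8(a), the rescaled set $\mathrm{pr}_IZ$ has volume $O(M^{-\min\{1,s-2\}})$. This is at most $\rho^{k+1}$ for large $M$. The rescaled projections with $|I|\le k+1-j$ have volume at most $1$. Lemma 8(b) now proves (b). ∎

Fix $\eta>0$, and choose $\rho$ with $C_2\le\rho^{-\eta}$. Given $H\in[h,1]$, apply Lemma 13(b) at the scales $1,\rho,\rho^2,\dots$ that exceed $H$. At the $O(1)$ scales below $Mh$, keep all subcubes instead.

Index $i$ contributes a factor $1/\rho$ at no more than $\log_{1/\rho}(1/\max\{G_i,H\})+O(1)$ scales. The factors $C_2$ multiply to $O(h^{-\eta})$. The witnesses are therefore covered by $O(h^{-\eta}\prod_i\max\{G_i,H\}^{-1})$ cubes of side $H$. Lemma 13(a) yields
$$n\lesssim h^{-\eta}\big(1+(H/h)^{s/2}\omega(H)\big)\prod_{i=0}^k\frac1{\max\{G_i,H\}}\qquad(h\le H\le1).\tag{11}$$

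## C.3. Proof of Theorem 5

Write $G_i=h^{u_i}$ and $n=C_3h^{-\nu-\eta}$, where $C_3$ is large enough to absorb the constants in (8) and (11). Put $D=s-2\nu$. Inequality (8), and (11) with $H=h$, give
$$(s-2)u_0\le D,\qquad\nu\le\sum_{i=0}^ku_i.\tag{12}$$

For $1\le i\le k$, take $H=\sqrt{G_{i-1}G_i}$. Then $\omega(H)=(G_i/H)^{(s-2)/2}$, so $(H/h)^{s/2}\omega(H)\ge1$. With $\bar u=(u_{i-1}+u_i)/2$, inequality (11) becomes
$$\nu\le\frac s2(1-\bar u)-\frac{s-2}2(u_i-\bar u)+\sum_{l<i}u_l+(k-i+1)\bar u.$$
Equivalently,
$$(s-2-k+i)\,u_i\le D+2\sum_{l<i}u_l+(k-i)\,u_{i-1}.\tag{13}$$

Define $c_0=1/(s-2)$ and
$$(s-2-k+i)\,c_i=1+2\sum_{l<i}c_l+(k-i)\,c_{i-1}\qquad(1\le i\le k).\tag{14}$$
The coefficients on the left are positive because $s>k+1$. Induction in (12) and (13) gives $u_i\le c_iD$.

The equation defining $c_k$ can be written as $1+2\sum_{l\le k}c_l=sc_k$, also when $k=0$. Hence (12) gives
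$$s-D=2\nu\le(sc_k-1)D,\qquad\text{that is,}\qquad D\ge1/c_k.$$

It remains to compute $c_k$. For $k\ge1$, the first equation of (14) gives $c_1-c_0=2kc_0/(s-1-k)$. Subtracting consecutive equations gives
$$(s-1-k+i)(c_{i+1}-c_i)=(k-i)(c_i-c_{i-1}).$$
Therefore $c_i-c_{i-1}=2c_0\binom{s-2}{k-i}\big/\binom{s-2}k$. By summation, Pascal's rule and (7),
$$\frac{c_k}{c_0}=\frac{\binom{s-2}k+2\sum_{i<k}\binom{s-2}i}{\binom{s-2}k}=\frac{\sum_{i\le k}\binom{s-1}i}{\binom{s-2}k}=\frac1{a_s(k)}.$$
Thus $D\ge(s-2)a_s(k)$, which means $\nu\le sE_s(k)$.

Return to $k=d_Y$ and sum over the groups. The steps without a witness number $O(1/h)$, and $sE_s(k)\ge1$. Hence all prompts are served by $h^{-sE_s(k)-\eta}\operatorname{polylog}(1/h)$ cubes. Since $\eta$ is arbitrary, Lemma 7 completes the proof. ∎

# D. Proofs for Section 5

*Proof of Theorem 6.* All our upper bounds were obtained through Lemma 7, which gives the required networks after $\epsilon$ is rescaled by a constant. In particular, $\mathcal S(\epsilon)\le\epsilon^{-O(1)}$.

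For the lower bounds, complete the square in the definition of $\pi_{\hat r,\mu}$. The ratio $\pi_{\hat r,\mu}/\pi_{\rm ref}$ is the projection of $\hat r(x,\cdot)/\mu$ onto the closed convex set of densities in $L^2(\pi_{\rm ref}(\cdot|x))$. Projections are $1$-Lipschitz and $|r|\le1$. Changing $\hat r$ uniformly by at most $\delta=\mu\epsilon$ therefore changes the regret by at most $\epsilon$.

By Lemma 6 of Suzuki & Nitanda (2021), $\Phi(L,W,S,B)$ has a uniform $\delta$-net of log-cardinality at most
$$2SL\log((B+1)(W+1))+S\log(L/\delta).$$
The policies of the net points show that $\mathcal B(2\epsilon)\lesssim\mathcal S(\epsilon)\log^2(1/\epsilon)$. The lower bounds for $\mathcal B$ thus transfer to $\mathcal S$. ∎
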